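# Sparsest Nonnegative Matrix Factorization With Conditionally Independent Encodings: Polynomial-Time Recovery From Nearly the Fewest Zeros

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum-volume nonnegative matrix factorization (NMF) was proposed as a way to find sparse factors even when sparseness is very weak. This paper studies how few zeros suffice for exact and efficient recovery. The data are noiseless mixtures of $r$ sources, observed $N$ times, and the basis has full column rank. The entries of the encoding matrix are independent given an arbitrary hidden variable and may all have different laws. We assume a peak-to-mean ratio at most $\kappa$, a fixed positive relative fluctuation, no heavy atom away from zero, and $N$ at least a sufficiently large polynomial in $r$ and $\kappa$. If each entry vanishes with probability at least $C\kappa^2r\log^2N/N$, then with high probability the true factorization is the unique sparsest one, and an algorithm finds it exactly in expected polynomial time. The constant $C$ and the exponents depend on the relative fluctuation. Thus $O(\kappa^2r\log^2N)$ zeros per source suffice, while $r-1$ are necessary when the basis is positive. The model includes cases in which both sufficient scattering and the minimum-volume criterion fail.**

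***Index Terms*—Blind source separation, nonnegative matrix factorization, sparse representation, sum of squares.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal I_r$ | The set $\{1,\dots,r\}$. |
| $\mathbf h_t,\ h_{it}$ | Column $t$ and entry $(i,t)$ of $\mathbf H$. |
| $\mathbf 1,\ \mathbf e_i$ | All-ones vector and $i$th coordinate vector. |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix. |
| $\lVert\cdot\rVert_F,\ \lVert\cdot\rVert_0$ | Frobenius norm, number of nonzero entries. |
| $\langle f\rangle$ | Column average $N^{-1}\sum_t f_t$. |
| $y^S$ | The product $\prod_{i\in S}y_i$. |
| $\preceq$ | Positive semidefinite order. |

## I. INTRODUCTION

Nonnegative matrix factorization (NMF) represents an observation matrix as

$$\mathbf V=\mathbf W\mathbf H,\tag{1}$$

with a nonnegative basis matrix $\mathbf W$ and a nonnegative encoding matrix $\mathbf H$ [1]. In blind source separation, the $r$ rows of $\mathbf H$ are the sources. One wants to know when (1) determines the correct parts [2], and when they can be computed. In general, NMF is NP-hard [3].

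Zhou *et al.* [4] argued that the minimum-volume constraint (MVC) acts as an $L_0$ penalty which remains effective under very weak sparseness. They proved that it gives the unique sparsest factorization when every source appears alone in some column. They also conjectured that a locally minimal simplex has at least $r-1$ observations on each facet. Their work suggests the following question. *Can dependent sources be recovered exactly and efficiently when each has little more than $r$ zeros, and almost all observations are interior points?*

Later results address parts of this question. Polynomial-time algorithms are known under the pure-source assumption [5] and under subset separability with additional conditions on the occupied faces [6]. MVC identifies the factors under the sufficiently scattered condition (SSC) [7], [8], and it is robust under a stronger form of that condition [9]. These MVC results concern the global optimum of a nonconvex problem. The facet-based condition of [10] needs few observations per facet, but its algorithms use facet enumeration or integer programming. The method of [11] allows strong correlations but starts near the true basis.

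Provable dictionary learning uses many more zeros. The algorithm of [12] allows about $\sqrt r$ nonzero entries per column. Those of [13]–[15] reach a constant fraction, in polynomial or quasi-polynomial time, with most entries zero and with symmetry assumptions on the coefficients. Nonnegative independent component analysis [16] requires independent sources.

This paper gives a positive answer when the sources have independent fluctuations around an otherwise arbitrary common pattern. For a fixed fluctuation level, a bounded peak-to-mean ratio, and polynomially many observations, $O(r\log^2r)$ randomly placed zeros per source suffice, provided the nonzero values have no heavy atoms. The algorithm needs no initial guess and no bound on the condition number of $\mathbf W$. To our knowledge, no earlier polynomial-time guarantee covers dependent sources at this level of sparseness.

The proof rests on two structural facts. First, a few random zeros make each source so sharp a vertex of the feasible polytope that a rough linear objective selects it exactly. Second, a nearly nonnegative combination of sources cannot put much Euclidean weight on small coefficients. The second fact has a sum-of-squares (SOS) proof whose degree does not depend on $r$.

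Several tools are borrowed. The use of SOS for dictionary learning comes from [14]. Rounding by Gaussian contraction under a spectral constraint, together with its variance estimate, is adapted from [15]. Recovering sparse rows by linear programming appears in [12]. We also use the determinant argument of Kiefer and Wolfowitz [17] and a perceptron-type covering argument as in [18].

Section II states the model and develops its geometry. Section III gives the algorithm, Section IV presents two examples, and Section V concludes. The longer proofs are in the appendices.

## II. SPARSEST NMF

### A. Model and Main Result

Consider the problem

$$\min\ \|\mathbf H'\|_0\quad\text{s.t.}\quad \mathbf V=\mathbf W'\mathbf H',\quad \mathbf W'\in\mathbb R_+^{M\times r},\quad \mathbf H'\in\mathbb R_+^{r\times N}.\tag{2}$$

Factorizations that differ only by permutation and positive scaling of the sources are identified. Let $N\ge r\ge2$, and suppose that (1) holds under the following assumptions.

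A1) $\mathbf W\in\mathbb R_+^{M\times r}$ has full column rank.

A2) The entries $h_{it}$ are independent, $0\le h_{it}\le\kappa$, and $N^{-1}\sum_t\mathbb Eh_{it}=1$ for each $i$.

A3) $N^{-1}\sum_t\mathbb E|h_{it}-\mathbb Eh_{it}|\ge\sigma$ for each $i$.

A4) For all $i,t$, we have $\Pr(h_{it}=0)\ge\varepsilon$, and $\Pr(h_{it}=c)\le N^{-3}$ for every $c\ne0$.

The mean in A2) only fixes the scale of each source. The $rN$ laws are unknown and need not be related. It is therefore enough for A2)–A4) to hold conditionally on a hidden variable, which may couple all sources and all observations.

*Theorem 1:* For each $\sigma\in(0,1]$, there are a constant $C=C(\sigma)$ and a randomized algorithm with the following property. Suppose that A1)–A4) hold and

$$N\ge\kappa^2r^C\log N,\qquad \varepsilon N\ge C\kappa^2r\log^2N.\tag{3}$$

Then, with probability at least $1-1/N$ over $\mathbf H$:

1) $(\mathbf W,\mathbf H)$ is the unique solution of (2), even if $\mathbf W'$ is allowed negative entries;
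2) if $\mathbf V$ is rational, the algorithm returns this solution exactly, in expected time polynomial in the bit length of $\mathbf V$. The exponent depends only on $\sigma$.

For bounded $\kappa$ and $N$ polynomial in $r$, the number of zeros in (3) is optimal up to a factor $O(\log^2r)$, by the following elementary observation.

*Proposition 1:* If $\mathbf W$ is entrywise positive and has full column rank, and some row of $\mathbf H$ has fewer than $r-1$ zeros, then $(\mathbf W,\mathbf H)$ is not the unique solution of (2).

*Proof:* Let $j$ be that row. There is $\mathbf v\ne0$ with $v_j=0$ and $\mathbf v^T\mathbf h_t=0$ whenever $h_{jt}=0$. Add $\lambda\mathbf v^T\mathbf H$ to row $j$, and replace $\mathbf W$ by $\mathbf W(\mathbf I-\lambda\mathbf e_j\mathbf v^T)$. For small $\lambda\ne0$, this is a different NMF with the same zero pattern. ∎

### B. Geometry of the Feasible Set

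Fix the constants

$$\beta=10^{-3},\quad R=\frac{12}{\sigma},\quad k=2\left\lceil\frac{eR^2}{2\beta}\right\rceil,\quad J=\left\lceil\frac{k^2R^2}{4\beta}\right\rceil,\quad d=10kJ.$$

Next choose a sufficiently small rational $\delta\in(0,\sigma^2/16]$, then $\eta=r^{-C_0}$ with $C_0$ sufficiently large, and finally $C$. The numbers $\delta,C_0,C$ depend only on $\sigma$.

From now on, the rows of $\mathbf H$ are rescaled to have empirical mean one. Define

$$\ell_t(\mathbf y)=\mathbf y^T\mathbf h_t,\qquad \nu(\mathbf y)=\big\langle\max(-\ell(\mathbf y),0)^2\big\rangle^{1/2},$$

$$P=\{\mathbf y:\mathbf 1^T\mathbf y=1,\ \nu(\mathbf y)=0\},\qquad P_\delta=\{\mathbf y:\mathbf 1^T\mathbf y=1,\ \nu(\mathbf y)\le\delta\}.\tag{4}$$

The sources correspond to the points $\mathbf e_i\in P$. The coordinates $\mathbf y$ are used only in the analysis. An algorithm works with the vector $\mathbf z=\mathbf y^T\mathbf H$ in the row space of $\mathbf V$, for which $\ell_t(\mathbf y)=z_t$ and $\mathbf 1^T\mathbf y=\langle z\rangle$.

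Call $t$ a *cancellation* of $\mathbf y$ if $\ell_t(\mathbf y)=0$ but $y_ih_{it}\ne0$ for some $i$.

*Lemma 1:* Under A2)–A4) and (3), the following hold with probability at least $1-1/N$.

R1) There are signs $\chi_{it}\in\{\pm1\}$ and numbers $a_i\in[\sigma/2,1]$ such that, with $\chi_{S,t}=\prod_{i\in S}\chi_{it}$,

$$|\langle\chi_S\rangle-1_{S=\emptyset}|\le\eta,\qquad |\langle h_i\chi_S\rangle-1_{S=\emptyset}+a_i1_{S=\{i\}}|\le\eta$$

for all $i$ and all $|S|\le4k$.

R2) The zero set of each row $j$ splits into three parts. For each part $Z$, if $v_j=0$ and $\ell_t(\mathbf v)\ge0$ on $Z$, then $\nu(\mathbf v)\le\sigma\delta\|\mathbf v\|/16$.

R3) A vector with $q\ge2$ nonzero coordinates has at most $2q-2$ cancellations.

R4) For $i\ne j$, at least $2r$ columns satisfy $h_{it}=0<h_{jt}$.

The proof is in Appendix A. The rest of the proof of Theorem 1 assumes R1)–R4).

We use R1) as follows. For $g_t=\sum_{|S|\le k}p_S\chi_{S,t}$, expansion gives

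$$\langle\ell(\mathbf y)g^2\rangle\approx(\mathbf 1^T\mathbf y)\sum_Sp_S^2-2\sum_i\sum_{S\not\ni i}a_iy_i\,p_Sp_{S\cup\{i\}},\qquad \langle g^4\rangle\approx\mathbb E_\chi g^4.\tag{5}$$

Here $p_S=0$ for $|S|>k$, and $\mathbb E_\chi$ averages over independent uniform signs. Each error is a sum of at most $(r+1)^{4k}$ terms. Each term is a number of modulus at most $\eta$ times $y_ip_Sp_{S'}$ in the first relation, or times a product of four $p_S$ in the second.

*Proposition 2:*

1) Every $\mathbf v\in\mathbb R^r$ satisfies
$$\sigma\|\mathbf v\|\le4\,\mathbf 1^T\mathbf v+8\nu(\mathbf v).\tag{6}$$
In particular, $\mathbf H$ has rank $r$, and $\|\mathbf y\|\le R$ on $P_\delta$.
2) If $\mathbf y\in P$ and $\mathbf y\ne\mathbf e_j$, then $y_j<1$ and
$$\mathbf y=y_j\mathbf e_j+(1-y_j)\mathbf y',\qquad \mathbf y'\in P_\delta,\quad y_j'=0.\tag{7}$$
3) If a linear function $f$ satisfies $|f(\mathbf y)-y_j|<1/2$ on $P_\delta$, then $\mathbf e_j$ is its unique maximizer on $P$.

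*Proof:* For $\mathbf v\ne0$, put $g_t=1+\sum_iv_i\chi_{it}/\|\mathbf v\|$. Then $\mathbb E_\chi g^4\le10$. For large $C_0$, (5) gives $\langle g^4\rangle\le16$ and, with the Cauchy–Schwarz inequality,

$$-4\nu(\mathbf v)\le\langle\ell(\mathbf v)g^2\rangle\le2\,\mathbf 1^T\mathbf v-\sigma\|\mathbf v\|/2.$$

This proves 1).

For 2), the vector $\mathbf v=\mathbf y-y_j\mathbf e_j$ is nonzero, and $\ell_t(\mathbf v)\ge0$ whenever $h_{jt}=0$. By R2) and (6),

$$1-y_j=\mathbf 1^T\mathbf v\ge\sigma\|\mathbf v\|/8>0.$$

Hence $\mathbf y'=\mathbf v/(1-y_j)$ satisfies $\nu(\mathbf y')\le\delta/2$.

For 3), apply $f$ to (7) and use $f(\mathbf y')<1/2<f(\mathbf e_j)$. ∎

*Proposition 3:* A point $\mathbf y\in P$ is a source if and only if the columns of $\mathbf V$ indexed by $\{t:\ell_t(\mathbf y)=0\}$ contain three disjoint linearly independent sets of size $r-1$. Moreover, Theorem 1, part 1), holds.

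*Proof:* By A1), independence can be checked in $\mathbf H$. Let $Z$ be one of the three parts for row $j$. If $v_j=0$ and $\ell_t(\mathbf v)=0$ on $Z$, then R2) and (6), applied to both $\mathbf v$ and $-\mathbf v$, give $\mathbf v=0$. Thus each part has rank $r-1$.

Conversely, suppose that $\mathbf y$ has $q\ge2$ nonzero coordinates. The columns at which $\ell_t(\mathbf y)$ vanishes without cancellation span at most $r-q$ dimensions. Each independent set of size $r-1$ therefore uses at least $q-1$ cancellations. Three disjoint sets would contradict R3).

Finally, any factorization of $\mathbf V$ with $r$ sources has $\mathbf H'=\mathbf Y\mathbf H$ with $\mathbf Y$ invertible. After permuting rows, assume that the diagonal of $\mathbf Y$ has no zero. If row $i$ of $\mathbf Y$ has another nonzero entry, R3) and R4) show that row $i$ of $\mathbf H'$ has more nonzero entries than row $i$ of $\mathbf H$. Otherwise it is a positive multiple of that row. Summing over $i$ proves uniqueness. ∎

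## III. ALGORITHM

Proposition 2 reduces the task to approximating one unknown coordinate function to constant accuracy on $P_\delta$. Proposition 3 lets us discard wrong answers.

### A. Convex Relaxation

Introduce slack variables $\mathbf s\in\mathbb R^N$. On the affine space $\mathbf 1^T\mathbf y=1$, consider the constraints

$$\ell_t(\mathbf y)+s_t\ge0\quad(t\in\mathcal I_N),\qquad \delta^2-\langle s^2\rangle\ge0,\qquad 9N^2-\sum_t\ell_t(\mathbf y)^2\ge0.\tag{8}$$

Their projection onto $\mathbf y$ is $P_\delta$. The last constraint is redundant, since $\sum_t|\ell_t|\le3N$ on $P_\delta$. It is included to make the relaxation explicitly bounded.

A *feasible pseudo-expectation* is a linear functional $L$ on the polynomials of degree at most $2d$ on this affine space such that $L(1)=1$ and $L(fp^2)\ge0$ whenever the degree permits. Here $f$ is $1$ or a left side in (8). These conditions form a semidefinite program of size $N^{O(d)}$. Expectation under any probability measure on (8) is feasible, and every feasible $L$ obeys the Cauchy–Schwarz inequality.

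Define

$$b_i=1-(1-y_i^2/R^2)^J,\qquad \phi_i=y_i^2(1-b_i)^2.\tag{9}$$

The polynomial $b_i$ approximately indicates that $y_i$ is not small. Thus $\sum_i\phi_i$ measures the weight on the small coordinates.

*Lemma 2:* Every feasible $L$ satisfies

$$\sum_iL(y_i^2)\le R^2,\qquad L(b_i^2)\le\frac J{R^2}L(y_i^2),\qquad \sum_iL(\phi_i)\le2\beta.\tag{10}$$

The proof is in Appendix B. The underlying reason is that many small coefficients produce a nearly Gaussian fluctuation, which would violate nonnegativity too often.

### B. Minimum-Volume Normalization

Suppose that the sources indexed by $F$ have been found, and let $n=r-|F|\ge1$. Choose linear coordinates $\mathbf x\in\mathbb R^n$ on the quotient of the row space by these sources. Then $\mathbf x$ is an invertible linear function of $(y_i)_{i\notin F}$. Scale it so that $\|\mathbf x\|\le1$ on $P_\delta$, and repeat the following step.

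*Normalization step:* Add $1-\|\mathbf x\|^2\ge0$ to (8). Among the feasible $L$, maximize $\log\det\mathbf G$, where $\mathbf G=nL(\mathbf x\mathbf x^T)$. Stop if

$$\tfrac12\mathbf I\preceq\mathbf G\preceq2\mathbf I.\tag{11}$$

Otherwise replace $\mathbf x$ by $\mathbf G^{-1/2}\mathbf x$, and discard the added constraint.

*Lemma 3:* Each replacement preserves $\|\mathbf x\|\le1$ on $P_\delta$ and multiplies the volume of the ellipsoid $\{\|\mathbf x\|\le1\}$ by at most $0.91$.

*Proof:* The optimal $\mathbf G$ is nonsingular, because the uniform measure on the remaining sources is feasible. For each $\mathbf y\in P_\delta$, a point mass at $\mathbf y$ with suitable slacks is also feasible. First-order optimality in its direction gives $\mathbf x(\mathbf y)^T\mathbf G^{-1}\mathbf x(\mathbf y)\le1$.

The eigenvalues $\lambda_a$ of $\mathbf G$ sum to at most $n$, so $\det\mathbf G\le\prod_a\lambda_ae^{1-\lambda_a}$. Every factor is at most one. If (11) fails, some factor is at most $0.825$. The volume ratio is $\sqrt{\det\mathbf G}\le0.91$. ∎

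In the coordinates $(y_i)_{i\notin F}$, the ellipsoid always contains the points $\pm\mathbf e_i$. Its volume is therefore at least $2^n/n!$, and the iteration terminates.

### C. Extraction of a Source

Take $L,\mathbf x,\mathbf G$ at termination, and put

$$\Phi(\mathbf Z)=nL\big((\mathbf x^T\mathbf Z\mathbf x)\,\mathbf x\mathbf x^T\big),\qquad \zeta=\frac\beta{2J},\qquad \omega=4\sqrt{2\log(2n)}.\tag{12}$$

One *trial* consists of three steps.

1) Draw an $n\times n$ matrix $\mathbf Z$ with independent standard Gaussian entries, and form $\widehat{\mathbf K}=(\zeta/\omega)\Phi(\mathbf Z)$.
2) Let $U$ be spanned by the eigenvectors of $\widehat{\mathbf K}$ with eigenvalues greater than $2\zeta$. Abandon the trial if $\dim U>2R^2/\zeta$.
3) For each $\mathbf q$ in a $\sqrt\beta$-net of the radius-$2R$ ball in $U$, maximize $f_{\mathbf q}(\mathbf y)=\mathbf q^T\mathbf G^{-1}\mathbf x(\mathbf y)$ over $P$.

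The size of the net is bounded in terms of $\sigma$ alone.

*Lemma 4:* With probability at least $\frac12(2n)^{-256R^4/\zeta^2}$, one of the linear programs in a trial has a source outside $F$ as its unique solution.

The proof is in Appendix C.

---

**Algorithm 1** Sparsest NMF

*Initialization:* Compute the row space of $\mathbf V$ and its dimension $r$. Set $F=\emptyset$.

**While** fewer than $r$ sources have been found:

1. Repeat the normalization step until (11) holds.
2. Repeat trials until a new point passes the test in Proposition 3.
3. Add that source to $F$.

*Output:* The matrix $\widehat{\mathbf H}$ of sources found, and $\widehat{\mathbf W}=\mathbf V\widehat{\mathbf H}^T(\widehat{\mathbf H}\widehat{\mathbf H}^T)^{-1}$.

---

### D. Correctness, Precision, and Complexity

We now prove Theorem 1, part 2). By Proposition 3, only true sources are accepted. The test takes polynomial time by matroid union [19]. By Lemma 4, each source requires $r^{O_\sigma(1)}$ trials in expectation.

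The sources are vertices of a rational polytope determined by $\mathbf V$, so they have polynomial bit length. Initial coordinates $\mathbf x$ are obtained by rational elimination and the bound $\|\mathbf z\|\le3N$. The logarithm of the initial ellipsoid volume is then polynomially bounded. By Lemma 3, so is the number of normalization steps.

Exact semidefinite optimization is unnecessary. The two ball constraints in (8) bound all pseudo-moments. The uniform measure on $\operatorname{conv}(\mathbf e_1,\dots,\mathbf e_r)\times[0,\delta]^N$ is strictly feasible and has rational moments of polynomial bit length. The ellipsoid method [20] therefore finds a feasible $L$ with any prescribed inverse-polynomial optimality gap in polynomial time.

Mixing this $L$ with a point mass of weight $\lambda$ changes the objective by

$$(n-1)\log(1-\lambda)+\log\big(1-\lambda+\lambda n\,\mathbf x^T\mathbf G^{-1}\mathbf x\big).$$

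A sufficiently small inverse-polynomial gap thus forces $\mathbf x^T\mathbf G^{-1}\mathbf x\le1+1/(100n)$ on $P_\delta$. Updating by a close rational approximation of $(1-1/(50n))\mathbf G^{-1/2}$ preserves containment and multiplies the volume by at most $0.95$. All the ellipsoids contain $\pm\mathbf e_i$ for $i\notin F$ and have decreasing volumes, so polynomially many bits suffice throughout.

The bound $0.38$ obtained in Appendix C leaves constant slack below the required $1/2$. Hence the Gaussian entries, the eigenvectors, and the net also need only polynomial precision. The linear programs and rank tests are solved exactly. This completes the proof of Theorem 1. ∎

*Remark 1:* The algorithm uses only $\mathbf V$ and a lower bound $\sigma$. It needs neither $\varepsilon$ nor $\kappa$. Its exponent is very large, and no claim of practical speed is made.

## IV. EXAMPLES

*Example 1: Strongly dependent sources.* Let $\mathbf A$ be any nonnegative matrix whose rows have mean one and whose entries are at most $\kappa_0$. Its rows may be nearly identical images, or even equal. Fix $\gamma\in(0,1)$. Multiply each entry by an independent gain, uniform on $[1-\gamma,1+\gamma]$, and then set it to zero with probability $\varepsilon\le1/2$.

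After rescaling, A2)–A4) hold with $\kappa=4\kappa_0$ and $\sigma=\gamma/2$. For rational data, a sufficiently fine grid of gains gives the same with $\sigma=\gamma/3$.

Take $\kappa_0$ constant, $N$ a large power of $r$, and the smallest $\varepsilon$ allowed by (3). If $\mathbf A$ is positive, the fraction of zeros tends to zero as $r$ grows. The expected number of columns with two or more zeros is at most $Nr^2\varepsilon^2$, which also tends to zero. Theorem 1 still gives exact recovery.

*Example 2: Failure of MVC.* Let the $h_{it}$ be independent, zero with probability $\varepsilon\le1/20$, and otherwise uniform on $[1/2,1]$. After rescaling, A2)–A4) hold with $\kappa=2$ and $\sigma=1/6$. Put

$$\mathbf E=\mathbf 1\mathbf 1^T,\qquad \mathbf W=\frac{\mathbf I+\mathbf E}{r+1},\qquad \mathbf Y=\frac3r\mathbf E-2\mathbf I.$$

By Hoeffding's inequality, every column of $\mathbf H$ has mean greater than $2/3$ with probability at least $1-Ne^{-r/250}$. On this event, both

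$$\mathbf H'=\mathbf Y\mathbf H\qquad\text{and}\qquad \mathbf W'=\mathbf W\mathbf Y^{-1}=\frac3{2r}\mathbf E-\frac12\mathbf W$$

are entrywise positive. The columns of $\mathbf W$ and $\mathbf W'$ sum to one, as required in [4], but

$$\det(\mathbf W'^T\mathbf W')=4^{1-r}\det(\mathbf W^T\mathbf W).$$

Thus a factorization with no zeros has exponentially smaller volume than the true one.

SSC also fails. It requires $\|\mathbf y\|\le\mathbf 1^T\mathbf y$ whenever $\mathbf y^T\mathbf H\ge0$, and the rows of $\mathbf Y$ violate this for $r\ge4$. For large $r$ and polynomial $N$ satisfying (3), these failures and the conclusions of Theorem 1 hold together with high probability.

## V. CONCLUSION

Under A1)–A4), with fixed $\sigma$ and sufficiently many observations, $O(\kappa^2r\log^2N)$ zeros per source make the sparsest NMF unique and exactly computable in expected polynomial time. This supports the view of [4] that very weak sparseness can determine the parts, although minimum simplex volume need not select them.

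The result assumes noiseless observations and conditionally independent fluctuations. It remains open whether the logarithmic factors can be removed, how much noise can be tolerated, and how the exponent must depend on $\sigma$.

## APPENDIX A
## PROOF OF LEMMA 1

We work first with the unrescaled entries in A2). Note that $\kappa\ge1$, and that (3) makes $N$ larger than any fixed power of $r$ when $C$ is large.

*R1):* Put $\tau_{it}=\operatorname{sgn}(h_{it}-\mathbb Eh_{it})$. Independently for each entry, draw a sign $\chi_{it}$ with

$$\mathbb E(\chi_{it}\mid h_{it})=\tfrac12(\mathbb E\tau_{it}-\tau_{it}).$$

Then $\mathbb E\chi_{it}=0$ and $\mathbb E(h_{it}\chi_{it})=-\frac12\mathbb E|h_{it}-\mathbb Eh_{it}|$. Set

$$a_i=\frac1{2N}\sum_t\mathbb E|h_{it}-\mathbb Eh_{it}|\in[\sigma/2,1].$$

By independence, the averages in R1) have the stated target values as their expectations. By Hoeffding's inequality, all are within $\eta/4$ of these values, except with probability

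$$2(r+1)^{4k+1}\exp\big(-N\eta^2/(32\kappa^2)\big)\le N^{-2}.$$

In particular, every row mean lies within $\eta/4$ of one. Rescaling the rows leaves all errors at most $\eta$.

*R2):* Give each zero of row $j$ one of three colors, independently and uniformly, and let $Z$ be a color class. Condition on the other rows. The indices then belong to $Z$ independently, each with probability at least $\varepsilon/3$. Delete coordinate $j$, so that all columns are fixed and have norm at most $\rho=\kappa\sqrt r$.

Let $\|\mathbf v\|\le1$, let $l\ge1$ be an integer, and put $a=\rho2^{-l}$. Start with $\widehat{\mathbf v}=0$. While $|\ell_t(\mathbf v-\widehat{\mathbf v})|>a$ for some $t$, add $\pm a\mathbf h_t/\rho^2$ to $\widehat{\mathbf v}$, using the sign of $\ell_t(\mathbf v-\widehat{\mathbf v})$. Each update decreases $\|\mathbf v-\widehat{\mathbf v}\|^2$ by more than $4^{-l}$. There are thus at most $4^l$ updates, and at most $(2N+1)^{4^l}\le N^{2\cdot4^l}$ possible final vectors.

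If $\ell_t(\mathbf v)\ge0$ on $Z$, then the set $\{t:\ell_t(\widehat{\mathbf v})<-a\}$ misses $Z$ and contains $\{t:\ell_t(\mathbf v)<-2a\}$. A fixed set of size $B$ misses $Z$ with probability at most $e^{-\varepsilon B/3}$. A union bound shows that, except with probability $2N^{-12}$,

$$\#\{t:\ell_t(\mathbf v)<-2\rho2^{-l}\}\le\frac{15\cdot4^l\log N}{\varepsilon}$$

for all such $\mathbf v$ and all $l$.

Group the negative values by their moduli in the intervals $(2\rho2^{-l},4\rho2^{-l}]$, for $2\le l\le\lceil\log_4N\rceil$. Each group has sum of squares at most $240\rho^2\log N/\varepsilon$. The remaining negative values contribute at most $4\rho^2$. Hence

$$\nu(\mathbf v)^2\le\frac{256\kappa^2r\log^2N}{\varepsilon N}\le\frac{256}{C}.$$

After rescaling, $\nu(\mathbf v)\le32C^{-1/2}\|\mathbf v\|$, which suffices for large $C$. Take a union bound over the $3r$ color classes.

*R3):* Suppose that a vector with support $S$ of size $q$ has at least $2q-1$ cancellations. Restrict those columns to $S$. Their span $U$ has dimension at most $q-1$ and contains no coordinate vector. Choose $q-1$ of the columns that span $U$, and $q$ others.

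Fix these indices and condition on the first $q-1$ columns. If their span contains no coordinate vector, any one coordinate of a vector in that span is determined by the others. By A4), each further restricted column is a nonzero member of the span with probability at most $qN^{-3}$. The total failure probability is at most

$$\sum_{q=2}^r r^qN^{2q-1}(qN^{-3})^q\le\frac1N\sum_{q\ge2}\Big(\frac{r^2}N\Big)^q\le\frac1{2N}.$$

This property is unaffected by row scaling.

*R4):* A row of mean at least $1/2$ has at least $N/(2\kappa)$ positive entries. Conditional on such a row $j$, the number of these positions where row $i$ vanishes is a sum of independent indicators with mean at least $(C/2)r\log^2N$. By Chernoff's inequality, it is below $2r$ with probability at most $N^{-4}$. Take a union bound over $i,j$.

The failure probabilities sum to at most $1/N$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

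The choice $d=10kJ$ accommodates every product below. After Step 1, auxiliary polynomials $p$ have degree at most $d/2$.

*Step 1: Univariate inequalities.* Let $\deg p\le d-1$. If $L(p^2)>0$, then the point $L((\mathbf y,\mathbf s)p^2)/L(p^2)$ satisfies (8), by linearity and Cauchy–Schwarz. Proposition 2 gives

$$L\big((R\pm y_i)p^2\big)\ge0.$$

If $L(p^2)=0$, the same conclusion follows from Cauchy–Schwarz.

By the Markov–Lukács theorem, a polynomial $f$ that is nonnegative on $[-R,R]$ can be written as $(R+y)f_1+(R-y)f_2$, with $f_1,f_2$ SOS of degree at most $\deg f$. Therefore

$$L\big(f(y_i)p^2\big)\ge0\qquad\text{if }\deg f+2\deg p\le2d-2.\tag{13}$$

Since $b_i^2\le Jy_i^2/R^2$ on $[-R,R]$, the second inequality in (10) follows.

Repeated use of (13), followed by Cauchy–Schwarz, also gives $|L(\mathbf y^\alpha p^2)|\le R^{|\alpha|}L(p^2)$ for every monomial of degree $|\alpha|\le4k$ and $\deg p\le d/2$. Thus each use of (5) below has error at most $\eta r^{O_\sigma(1)}L(p^2)$. We choose $C_0$ so that the total error in each application is at most $\delta L(p^2)$.

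*Step 2: The slack variables.* Put $Q=1+\|\mathbf y\|^2$, and let $w$ be $1$ or $Q$. Since $w$ is SOS,

$$L\big(p^2wg_t^2(\ell_t+s_t)\big)\ge0.$$

Also $L(p^2(s_tw-\delta g_t^2)^2)\ge0$. Averaging over $t$ and using the constraint on $\langle s^2\rangle$ gives

$$L\big(p^2w\langle\ell g^2\rangle\big)\ge-\frac\delta2L\big(p^2(w^2+\langle g^4\rangle)\big).\tag{14}$$

*Step 3: The Euclidean norm.* Take $w=Q$ and $g_t=1+c\sum_iy_i\chi_{it}$, where $c=\sigma/2$. The main term for $\langle\ell g^2\rangle$ in (5) is

$$1+c^2\|\mathbf y\|^2-2c\sum_ia_iy_i^2.$$

Subtracting it from $2-c^2Q$ leaves an SOS polynomial, because $a_i\ge c$. The polynomial $3Q^2-\mathbb E_\chi g^4$ is also SOS. Hence (14) yields

$$(c^2-2\delta)L(p^2Q^2)\le2L(p^2Q)+\delta L(p^2)\le3L(p^2Q).$$

Since $c^2-2\delta\ge\sigma^2/8$, we have $L(p^2Q^2)\le R^2L(p^2Q)$. Combining this with $L(p^2Q)^2\le L(p^2)L(p^2Q^2)$ gives $L(p^2Q)\le R^2L(p^2)$. By iteration,

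$$L(Q^m)\le R^{2m}\qquad(m\le2k).\tag{15}$$

The case $m=1$ proves the first inequality in (10).

*Step 4: Products of distinct coordinates.* Define

$$m_j=\sum_{|S|=j}L\big((y^S)^2\big),\qquad m_0=1.$$

For $0\le j<k$, apply (14) with $p=w=1$ and

$$g_t=\sum_{|S|=j}y^S\chi_{S,t}+c\sum_{|S|=j+1}y^S\chi_{S,t},\qquad c=\frac{\sigma(j+1)}2.$$

Applying $L$ to the main term in (5) gives

$$m_j+c^2m_{j+1}-2c\sum_{|S|=j+1}\Big(\sum_{i\in S}a_i\Big)L\big((y^S)^2\big)\le m_j-c^2m_{j+1}.$$

The expression $\mathbb E_\chi g^4$ is a polynomial of degree at most $2k$ in $y_1^2,\dots,y_r^2$. Each coefficient is bounded in terms of $k$, since only subsets of a monomial's support contribute to it. Every such monomial occurs in $Q^{2k}$ with coefficient at least one. By (15), $L(\mathbb E_\chi g^4)$ is therefore bounded in terms of $\sigma$ alone. It follows that

$$\frac{\sigma^2(j+1)^2}{4}\,m_{j+1}\le m_j+C_1\delta,$$

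where $C_1$ depends only on $\sigma$, and not on $\delta$ or $r$. Iterating, and choosing $\delta$ small enough, gives

$$m_k\le\frac{(4/\sigma^2)^k}{(k!)^2}+C_2(\sigma)\delta\le\frac{R^{2k}}{(k!)^2}.\tag{16}$$

*Step 5: The small coordinates.* Each $\phi_i$ is a square, and on $[-R,R]$ it satisfies

$$\phi_i\le y_i^2,\qquad \phi_i\le\frac{R^2}{2J}\le\frac{2\beta}{k^2}.$$

Let $\phi=\sum_i\phi_i$. Separating the $k$-tuples of distinct indices from the others shows that

$$k!\sum_{|S|=k}\prod_{i\in S}\phi_i+\binom k2\phi^{k-2}\sum_i\phi_i^2-\phi^k$$

has nonnegative coefficients as a polynomial in the $\phi_i$. It is thus SOS.

In the first sum, use (13) to replace $\phi_i$ by $y_i^2$, one factor at a time. In the second, replace one factor $\phi_i$ by $2\beta/k^2$. Each replacement is valid because the remaining factor is a square, $k$ being even. By (16),

$$L\big(\phi^{k-1}(\phi-\beta)\big)\le k!\,m_k\le(eR^2/k)^k\le\beta^k.$$

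The univariate polynomial $(u-\beta)(u^{k-1}-\beta^{k-1})$ is nonnegative on $\mathbb R$ and hence SOS. Substituting $u=\phi$ gives $\beta^{k-1}L(\phi-\beta)\le\beta^k$. Thus $L(\phi)\le2\beta$. ∎

## APPENDIX C
## PROOF OF LEMMA 4

By (10), the sum of $L(y_i^2)/R^2+L(\phi_i)/(2\beta)$ over $i\notin F$ is at most two. Some $i\notin F$ therefore satisfies

$$nL(y_i^2)\le2R^2,\qquad nL(\phi_i)\le4\beta,\qquad nL(b_i^2)\le2J.\tag{17}$$

Write $y_i=\mathbf u^T\mathbf x$, and put

$$\mathbf K=\Phi(\mathbf u\mathbf u^T)=nL(y_i^2\,\mathbf x\mathbf x^T)\succeq0.$$

From (11), (17), and the constraint $\|\mathbf x\|^2\le1$,

$$\|\mathbf u\|\le2R,\qquad \|\mathbf G\mathbf u\|\le2R,\qquad \operatorname{tr}\mathbf K\le2R^2.$$

*Step 1: A trial succeeds if $\|\widehat{\mathbf K}-\mathbf K\|\le\zeta$.* In this case, the quadratic form of $\mathbf K$ exceeds $\zeta$ on the unit vectors of $U$. Hence $\dim U\le2R^2/\zeta$. For a unit vector $\mathbf v\perp U$, we have $\mathbf v^T\mathbf K\mathbf v\le3\zeta$.

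Split $y_i=y_i(1-b_i)+y_ib_i$. Two applications of Cauchy–Schwarz give

$$\begin{aligned}|\mathbf v^T\mathbf G\mathbf u|&=n\big|L\big((\mathbf v^T\mathbf x)y_i\big)\big|\\&\le\sqrt{\mathbf v^T\mathbf G\mathbf v\cdot nL(\phi_i)}+\sqrt{\mathbf v^T\mathbf K\mathbf v\cdot nL(b_i^2)}\\&\le\sqrt{8\beta}+\sqrt{3\beta}<5\sqrt\beta.\end{aligned}$$

Thus some net point $\mathbf q$ lies within $6\sqrt\beta$ of $\mathbf G\mathbf u$. Since $\|\mathbf x\|\le1$ on $P_\delta$,

$$|f_{\mathbf q}(\mathbf y)-y_i|\le\|\mathbf G^{-1}\mathbf q-\mathbf u\|\le12\sqrt\beta<0.38\qquad(\mathbf y\in P_\delta).$$

By Proposition 2, the corresponding linear program has the unique solution $\mathbf e_i$.

*Step 2: The size of a Gaussian contraction.* Write $\Phi(\mathbf Z)=\sum_{a,b}Z_{ab}\mathbf B_{ab}$, with $\mathbf B_{ab}=nL(x_ax_b\,\mathbf x\mathbf x^T)$. For a unit vector $\mathbf v$, let $\mathcal T=nL((\mathbf v^T\mathbf x)\mathbf x^{\otimes3})$. Then

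$$\sum_{a,b}\|\mathbf B_{ab}\mathbf v\|^2=\|\mathcal T\|_F^2.$$

Let $\mathbf t_{ab}$ be the fibers of $\mathcal T$, and put $T(\mathbf x)=\sum_{a,b}x_ax_b\,\mathbf t_{ab}^T\mathbf x$. By Lagrange's identity,

$$\|\mathbf x\|^4\sum_{a,b}(\mathbf t_{ab}^T\mathbf x)^2-T(\mathbf x)^2$$

is SOS. The constraint $\|\mathbf x\|^2\le1$ and (11) now give $nL(T^2)\le2\|\mathcal T\|_F^2$. Therefore

$$\|\mathcal T\|_F^2=nL\big((\mathbf v^T\mathbf x)T\big)\le\sqrt{2\cdot2\|\mathcal T\|_F^2}=2\|\mathcal T\|_F.$$

It follows that $\sum_{a,b}\mathbf B_{ab}^2\preceq4\mathbf I$.

For symmetric $n\times n$ matrices $\mathbf B_l$ and independent standard Gaussian variables $g_l$, the matrix Gaussian series inequality [21, Thm. 4.1.1] states that

$$\mathbb E\Big\|\sum_lg_l\mathbf B_l\Big\|\le\Big(2\Big\|\sum_l\mathbf B_l^2\Big\|\log(2n)\Big)^{1/2}.$$

Hence $\mathbb E\|\Phi(\mathbf Z)\|\le\omega/2$. The symmetric set $\mathcal C=\{\mathbf Z:\|\Phi(\mathbf Z)\|\le\omega\}$ thus has Gaussian measure at least $1/2$.

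*Step 3: The probability of success.* Put $\mathbf Z_0=(\omega/\zeta)\mathbf u\mathbf u^T$. If $\mathbf Z\in\mathbf Z_0+\mathcal C$, then $\|\widehat{\mathbf K}-\mathbf K\|\le\zeta$. Translating the Gaussian density and using the symmetry of $\mathcal C$ gives

$$\Pr(\mathbf Z\in\mathbf Z_0+\mathcal C)=e^{-\|\mathbf Z_0\|_F^2/2}\,\mathbb E\big[1_{\mathcal C}(\mathbf Z)\cosh\operatorname{tr}(\mathbf Z_0^T\mathbf Z)\big]\ge\tfrac12e^{-\|\mathbf Z_0\|_F^2/2}.$$

Since $\|\mathbf Z_0\|_F\le4R^2\omega/\zeta$, this is at least $\frac12(2n)^{-256R^4/\zeta^2}$. ∎
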